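# A SHORT PROOF OF TAMIR'S REDUCTION FOR DISCRETE BOTTLENECK PROBLEMS

Claude

*Autonomous unpublished manuscript*

Tamir showed that a weighted minimax problem in $k$ integer variables reduces to at most $k$ problems in real variables, provided that real feasibility implies integer feasibility under all integral upper bounds. We give a shorter proof under the same hypothesis: round a real optimum up, demand a strictly better rounded value, and repeat. No variable can be the bottleneck twice.

In [6], Tamir reduced a class of integer minimax problems, including the weighted minimax flow problem of [3], to their real counterparts. He first proved a theorem which confines the optimal value, measured in units of the largest weight and rounded down, to two consecutive integers. He then eliminated the variables in order of decreasing weight. Each elimination takes one real optimization, up to two further feasibility tests, and a case distinction. Punnen and Nair [5] later treated a related class of integer minimax problems. According to their abstract, which is all we have seen of that paper, their strongly polynomial method calls on the continuous problem and on an associated linear program.

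This note derives Tamir's theorem and his reduction, independently of each other, from a single identity. For the theorem, whose original proof is already brief, the saving is small. The main simplification is in the reduction, which now needs no ordering of the weights, no estimate of the integrality gap, no auxiliary tests and no cases. Two ingredients are borrowed. Rounding upward to reach an integer solution is the idea of [6, Lemma 1], where it is applied to the bounds on the variables. Repeatedly asking for a strictly better solution is a classical approach to bottleneck problems (see Gross [2], and Edmonds and Fulkerson [1]). What we add is the observation that, when a real optimum is rounded each time, at most $k$ rounds are needed.

Write

$$f(x)=\max_{1\le j\le k} d_jx_j,\qquad P=\{x\in\mathbb R^k \mid Ax\ge b,\ 0\le x\le a\},$$

with integral $A,b,a,d$ and $d\ge 0$. The problem is to compute

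$$\bar z=\min\{f(x)\mid x\in P,\ x\text{ integral}\}. \tag{1}$$

Put $z^*=\min_{x\in P}f(x)$, $J=\{j\mid d_j>0\}$ and $\bar d=\max_j d_j$. To exclude trivial cases, let $P$ and $J$ be nonempty. Throughout we use the hypothesis of [6], which is needed only for the given $b$:

**(H)** For every integral vector $w$, if the system $Ax\ge b$, $0\le x\le w$ has a real solution, then it has an integral one.

By a *real problem* we mean the following linear program: given an integral $w\le a$, find a real minimizer of $f$ subject to $Ax\ge b$, $0\le x\le w$, or report infeasibility. For a vector $x$, the ceiling $\lceil x\rceil$ is taken coordinatewise.

**Lemma.** *Under* (H),

$$\bar z=\min_{x\in P} f(\lceil x\rceil).$$

**Proof.** Let $x\in P$. Since $x\le\lceil x\rceil\le a$, (H) with $w=\lceil x\rceil$ gives an integral $y\in P$ with $y\le\lceil x\rceil$. Hence $\bar z\le f(y)\le f(\lceil x\rceil)$. Equality holds when $x$ is an optimal solution of (1). ∎

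**Theorem 1** (Tamir). *Assume* (H), *and put $m=\lfloor z^*/\bar d\rfloor$. The number $\lfloor\bar z/\bar d\rfloor$ is $m$ or $m+1$. It is $m$ exactly when some integral $x\in P$ satisfies $f(x)\le(m+1)\bar d-1$.*

**Proof.** If $x^*$ minimizes $f$ over $P$, the Lemma gives

$$m\bar d\le z^*\le\bar z\le f(\lceil x^*\rceil)<z^*+\bar d<(m+2)\bar d.$$

So $\lfloor\bar z/\bar d\rfloor$ is $m$ if the integer $\bar z$ is at most $(m+1)\bar d-1$, and is $m+1$ otherwise. ∎

For the reduction we need only the Lemma. Given $u\ge0$, consider the points whose rounded value is better than $u$:

$$Q(u)=\{x\in P\mid f(\lceil x\rceil)<u\}=\{x\in P\mid x_j\le\lceil u/d_j\rceil-1,\ j\in J\}. \tag{2}$$

The two descriptions agree because $\lceil u/d_j\rceil-1$ is the largest integer smaller than $u/d_j$. By the second, minimizing $f$ over $Q(u)$ is a real problem.

## An algorithm for computing $\bar z$

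Start with $Q=P$.

*Step 1.* Solve the real problem of minimizing $f$ over $Q$. If it is infeasible, stop. Otherwise let $x$ be any minimizer.

*Step 2.* Put $u=f(\lceil x\rceil)$ and $Q=Q(u)$. If Step 1 has been performed $|J|$ times, stop. Otherwise repeat from Step 1.

**Theorem 2.** *Under* (H), *the final value of $u$ is $\bar z$. Thus $\bar z$ is found by solving at most $|J|\le k$ real problems.*

**Proof.** Let the algorithm run without the limit of $|J|$ rounds. It produces minimizers $x^1,x^2,\dots$, and by (2) their rounded values $u_r=f(\lceil x^r\rceil)$ strictly decrease. In each round $r$ choose a *bottleneck*, that is, an index $j\in J$ with $u_r=d_j\lceil x^r_j\rceil$.

Suppose that rounds $r<s$ have the same bottleneck $j$. Since $u_s<u_r$, the integer $\lceil x^s_j\rceil$ is smaller than $\lceil x^r_j\rceil$, and hence smaller than $x^r_j$. Therefore

$$f(x^s)\le u_s=d_j\lceil x^s_j\rceil<d_jx^r_j\le f(x^r). \tag{3}$$

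But the sets $Q$ only shrink, so $x^s$ was feasible in round $r$. This contradicts the optimality of $x^r$.

Hence at most $|J|$ minimizers are produced, and the limit on the rounds does not affect the final $u$. For this $u$ the set $Q(u)$ is empty, so $u=\min_{x\in P}f(\lceil x\rceil)$. By the Lemma, $u=\bar z$. ∎

Like the procedure of [6], the algorithm returns the optimal value. If $x$ is the last minimizer, every integral point of $\{y\in P\mid y\le\lceil x\rceil\}$ solves (1), and (H) says that such a point exists. The proof of Theorem 2 does not use the integrality of $d$, so it also covers nonnegative real weights.

It is also enough for the real problems to be solved for their optimal values alone. Given the value $z$ and the current upper bounds $w$, put $v_j=\min(w_j,z/d_j)$ for $j\in J$ and $v_j=w_j$ otherwise, and use $v$ in place of $x$ in Step 2. Every minimizer $x$ satisfies $x\le v\le w$ and $f(v)=f(x)$. Then $v\le w$ makes $u$ decrease strictly, $f(v)=f(x)$ preserves the contradiction in (3), and $x\le v$ gives $u\ge\bar z$. At the end $Q(u)$ is empty, which gives $u\le\bar z$.

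The algorithm may use all $k$ rounds. Take $d_j=j$, $a_j=1$ and the single constraint $x_1+\dots+x_k\ge1$. Each real optimum is positive in every coordinate not yet forced to zero, so $u$ takes the values $k,k-1,\dots,1$.

Keeping the objective fixed also avoids some bookkeeping that [6] leaves implicit. When a variable is removed from the objective, its contribution must be remembered. For example, if $P=\{(1,1)\}$ and $d=(2,1)$, a literal reading of the steps in [6] removes the first variable and returns $1$, whereas $\bar z=2$.

We end with the application to flows. Consider a network with $n$ nodes and $e$ arcs, with nonnegative integral capacities and weights. We seek an integral flow of a prescribed, attainable integral value that minimizes the largest weighted arc flow. Writing each conservation equation as two inequalities puts this in the form (1), and (H) is the integrality theorem for flows. Passing from $P$ to $Q(u)$ merely lowers capacities. So at most $e$ real minimax flow problems give $\bar z$, and one maximum flow computation then gives an optimal integral flow. As noted in [6], Megiddo's parametric method [4] solves each real problem in $O(C(n,e)^2)$ time, where $C(n,e)$ is the operation count of the underlying combinatorial maximum flow algorithm. This recovers Tamir's bound $O(e\,C(n,e)^2)$. In the sharing problem with sink set $T$, only $|T|$ arcs carry positive weight, so $|T|$ real problems suffice.
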